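# Leftmost-path algorithms can take Θ(n²) steps in a planar graph with two sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

Borradaile and Klein proved that $O(n)$ leftmost augmentations yield a maximum flow in a planar graph with one source and one sink, the sink lying on the infinite face. We show that natural extensions of their algorithm need $\Theta(n^2)$ augmentations or pivots in the worst case once there is a second source. This holds for choosing the leftmost source, for choosing a random source (with exponentially large capacities), and for the parametric algorithm, where a quadratic lower bound was known on the torus. With $k$ sources finished one at a time, there is a network on which every order needs $\Omega(kn)$ augmentations, which is tight. Whether some other schedule is always linear remains open.

## 1 Introduction

In the *multiple-source maximum-flow problem* we are given a graph with arc capacities, several sources and a sink $t$, and we wish to route as much flow as possible from the sources to $t$. For one source in a planar graph, Borradaile and Klein [2] put $t$ on the infinite face, remove the clockwise residual cycles, and then keep saturating the leftmost residual path. Their *Unusability Theorem* states that an arc that has been used forwards and then backwards is never used forwards again. Hence there are $O(n)$ augmentations. Their paper ends by asking about several sources.

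The algorithm itself extends at once: at each step, choose a source that can still reach $t$ and saturate its leftmost residual path. The invariants and data structures need no change. We ask how much of the *analysis* extends.

We consider three ways to choose the source: take the one whose path is leftmost, take a random one, or finish the sources one at a time. We also consider the *parametric algorithm*, which raises all supplies in fixed proportion. A *pivot* is one change to the spanning tree that these algorithms maintain. An *execution* is any sequence of augmentations, saturating or not, that reaches a maximum flow and never leaves a clockwise residual cycle. The *depth* of a network is the largest undirected distance from a vertex to $t$. Sections 3 and 4 give the formal definitions.

The networks in the next three theorems are simple planar graphs of treewidth two with $O(n)$ arcs. Each has one sink, which lies on the infinite face.

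**Theorem 1.1 (Two Sources).** *For $2\le N\le n$ there is a network with two sources, depth at most $N+1$ and integer capacities $O(n^2)$ on which*

1. *the leftmost-source rule makes at least $Nn$ augmentations;*
2. *the parametric algorithm with equal rates makes at least $N(n-1)$ pivots;*
3. *every execution in which the amounts sent by the two sources never differ by more than $n/2$ makes at least $Nn/2$ augmentations.*

Two sources can be handled in $O(n)$ augmentations by finishing one before starting the other. For $k$ sources this gives $O(kn)$, and one might hope that a good order does better. It need not. Call a source *open* if it has sent some flow and still has a residual path to $t$.

**Theorem 1.2 (Every Order).** *For $4\le 4q\le k\le n$ there is a network with at most $k$ sources and integer capacities $O(n^2)$ on which every execution with at most $q$ open sources at a time makes at least $kn/(8q)$ augmentations.*

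The execution may be chosen with full knowledge of the network. For $q=1$, the theorem shows that the best order of the sources costs $\Theta(kn)$ in the worst case.

**Theorem 1.3 (Random Source).** *For $n\ge2$ there is a network with two sources and integer capacities of $O(n)$ bits on which the random-source rule makes at least $n(n-1)/16$ pivots in expectation.*

Theorem 1.3 and the first two parts of Theorem 1.1 are tight up to constant factors.

**Theorem 1.4 (Upper Bounds).** *In a connected planar network with $m$ arcs, depth $D$, $k$ sources and one sink, every rule for choosing sources makes at most $4mD$ pivots and $4mD+k$ saturating augmentations. The parametric algorithm makes at most $4mD$ pivots. With several sinks and $h$ terminals in all, it makes at most $2h\cdot h!\cdot mD$ pivots, where depth is measured to any one sink.*

Thus, with a sink on the infinite face, the parametric algorithm takes $O(n)$ pivots for two terminals and $\Theta(n^2)$ in the worst case for every larger fixed number.

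## 2 History of leftmost paths with several terminals

Miller and Naor [9] raised the multiple-terminal problem, noting that adding a super-source can destroy planarity. It can be solved in $O(n\log^3 n)$ time by divide and conquer [3]. Our lower bounds therefore concern the leftmost-path method, and not the complexity of the problem.

The method has been extended in two directions. When all terminals lie on one face, Borradaile and Harutyunyan [1] find a maximum flow by leftmost augmentations, using $O(n)$ data-structure operations. For arbitrary sources and one sink, Klein and Mozes [8] give an algorithm with $O(n\cdot\text{diameter})$ pivots. Their algorithm passes through infeasible flows, so our lower bounds do not apply to it. Our proof of Theorem 1.4 adapts their winding-number argument.

The closest earlier lower bound is Erickson's [4]. He recast the algorithm of [2] as a parametric shortest-path computation in the dual, and showed that a similar computation on the torus can take $\Omega(n^2)$ pivots. Theorem 1.1 obtains this bound in the plane, with three terminals. Gajjar and Radhakrishnan [5] proved an $n^{\Omega(\log n)}$ bound for planar parametric shortest paths with arbitrary linear lengths. In terms of flows, their setting places no limit on the number of sources and sinks.

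| Setting | Worst-case steps | Reference |
|---|---|---|
| plane, one source | $O(n)$ | [2] |
| torus, parametric | $\Omega(n^2)$ | [4] |
| plane, two sources, parametric | $\Theta(n^2)$ | Theorems 1.1, 1.4 |
| plane, two sources, leftmost or random source | $\Theta(n^2)$ | Theorems 1.1, 1.3, 1.4 |
| plane, $k$ sources, one at a time in the best order | $\Theta(kn)$ | Theorem 1.2 and [2] |

Table 1: Augmentations or pivots of leftmost-path algorithms. In the planar rows there is one sink, on the infinite face.

### 2.1 Toward a lower bound

We use a network that we call a *rotor*. It has two inlets, and as the total flow grows, the leftmost flow enters through them alternately. If the sources feed the two inlets about equally, a surplus must travel back and forth between the inlets. We make it travel through $n$ unit arcs.

Filling and emptying a set of unit arcs repeatedly is an old device, which Zadeh [10] used against shortest augmenting paths. Our task is to make the leftmost rule do this in the plane, and to keep the inlets balanced in every order of the sources.

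## 3 Preliminaries

We follow the conventions of [2]. The facts in this section are standard [2, 4, 7].

### 3.1 Graphs and flows

Let $G$ be a connected directed graph embedded in the plane, with infinite face $f_\infty$. Each arc has two *darts*. One is identified with the arc and has its capacity, and the reverse dart has capacity zero. We write $c(d)$ for the capacity of a dart $d$ and $rev(d)$ for its reverse.

A *vector* $\mathbf f$ assigns numbers to darts so that $\mathbf f[rev(d)]=-\mathbf f[d]$. We identify a path or a cut with the vector that is $1$ on its darts, $-1$ on their reverses and $0$ elsewhere. Inner products are sums over arcs. If $out(X)$ is the set of darts leaving a vertex set $X$, then $\langle out(X),\mathbf f\rangle$ is the total net outflow of $\mathbf f$ at the vertices of $X$.

A *flow* is a vector $\mathbf f\le c$ whose net outflow is zero except at the terminals. It is a *circulation* if the net outflow is zero everywhere. A dart $d$ is *residual* if $\mathbf f[d]<c(d)$. A source is *live* if it has a residual path to $t$. A flow with no live source is maximum.

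### 3.2 Clockwise and leftmost

In the dual graph, a dart $d$ leads from the face $\mathit{left}(d)$ to the face $\mathit{right}(d)$. Every circulation $\boldsymbol\eta$ is a unique linear combination of the clockwise boundaries of the finite faces. The coefficient of a face $p$ equals $\langle\alpha,\boldsymbol\eta\rangle$ for any dual path $\alpha$ from $f_\infty$ to $p$.

An $s$-to-$t$ path $P$ is *left of* an $s$-to-$t$ path $P'$ if all coefficients of $P-P'$ are nonnegative. A flow is *leftmost* if no clockwise simple cycle is residual. We say a face is *reached* if some dual path of non-residual darts leads to it from $f_\infty$.

**Lemma 3.1.** *A flow for which every face is reached is leftmost.*

*Proof.* A clockwise simple cycle has its interior on its right. A dual path from $f_\infty$ to an enclosed face therefore uses a dart of the cycle. Hence some dart of the cycle is non-residual. □

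**Lemma 3.2.** *Two leftmost flows with the same net outflow at every vertex are equal.*

*Proof.* Otherwise their difference $\mathbf f'-\mathbf f$ is a nonzero circulation, so it is positive on all darts of some simple cycle $C$. Then $C$ is residual for $\mathbf f$, and $rev(C)$ is residual for $\mathbf f'$. One of these two cycles is clockwise. □

### 3.3 Bases and pivots

A *basis* for a flow is a spanning tree $T^*$ of the dual whose darts, directed away from $f_\infty$, are all non-residual. A flow with a basis is leftmost by Lemma 3.1. The edges outside $T^*$ form a spanning tree $T$ of $G$. We write $T^*[p]$ for the path from $f_\infty$ to $p$ in $T^*$, and $T[v]$ for the path from $v$ to $t$ in $T$.

For a dart $d$ of $T$, let $X_d$ be the vertex set of the component of $T-d$ that contains the tail of $d$. A fundamental cycle of $T^*$ is a fundamental cut of $T$, so

$$T^*[\mathit{left}(d)]+d-T^*[\mathit{right}(d)]=out(X_d). \tag{1}$$

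Suppose $d$ is non-residual. There are two cases.

- The face $\mathit{right}(d)$ lies on $T^*[\mathit{left}(d)]$. By (1), every dart of $out(X_d)$ is then non-residual. We say that $d$ *closes a cut*.
- Otherwise we may *pivot on* $d$, replacing the dart of $T^*$ that enters $\mathit{right}(d)$ by $d$. The result is again a basis. By (1), the pivot adds $out(X_d)$ to $T^*[p]$ for $p=\mathit{right}(d)$ and its descendants. It changes no other $T^*[p]$.

## 4 The algorithms

Both algorithms start from the circulation of Khuller, Naor and Klein [7], given by $\mathbf f[d]=\phi(\mathit{right}(d))-\phi(\mathit{left}(d))$. Here $\phi$ is the dual distance from $f_\infty$, with capacities as lengths, as in Hassin's algorithm [6]. A shortest-path tree is a basis for this circulation.

### 4.1 Leftmost augmentation

**(Abstract) LeftmostAugment**

- While some source is live, choose one and saturate its leftmost residual path to $t$.

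The *random-source rule* chooses uniformly among the live sources, independently at each step. We need the *leftmost-source rule* only for two sources of degree one whose leftmost paths merge and then coincide. It chooses the source whose path enters the other from the left.

**(Implementation) One iteration, for a live source $s$**

1. While $T[s]$ has a non-residual dart, pivot on the last such dart.
2. Saturate $T[s]$.
3. Pivot on the last non-residual dart of $T[s]$, unless that dart closes a cut.

No dart in Step 1 closes a cut, since $s$ is live. Step 2 changes the flow only on $T$, so it preserves the basis. The next lemma shows that Step 1 terminates.

**Lemma 4.1.** *In a network of depth $D$, consider a sequence of pivots, each on a dart that points toward $t$ in the current tree $T$. No dart is pivoted on more than $2D$ times.*

*Proof.* For each vertex $v$, fix a shortest undirected path $\gamma_v$ from $v$ to $t$. Let $H(p,v)=\langle T^*[p],\gamma_v\rangle$, so that $|H(p,v)|\le D$.

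Consider a pivot on $d$. Since $t\notin X_d$, the product $\langle out(X_d),\gamma_v\rangle$ is $1$ if $v\in X_d$ and $0$ otherwise. Thus no value of $H$ decreases, and $H(\mathit{right}(d),tail(d))$ increases by one. □

**Lemma 4.2.** *If $T[s]$ is residual, it is the leftmost residual $s$-to-$t$ path.*

*Proof.* Let $P$ be a residual $s$-to-$t$ path and let $p$ be a face. The path $T[s]$ shares no edge with $T^*[p]$, and $P$ can use the darts of $T^*[p]$ only in reverse. Hence $\langle T^*[p],T[s]-P\rangle\ge0$. □

### 4.2 The parametric algorithm

Let $b$ assign a positive rate to each source and a negative rate to each sink, with sum zero. The algorithm maintains a leftmost flow with net outflows $\lambda b$ as $\lambda$ grows from zero. For two terminals it is Erickson's form [4] of the algorithm of [2].

**Parametric**

- Increase $\lambda$, changing the flow on each dart $d$ of $T$ at rate $b(X_d)$, until some dart $d$ with $b(X_d)>0$ is non-residual.
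- If $d$ closes a cut, stop. Otherwise pivot on $d$ and repeat.

### 4.3 Upper bounds

*Proof of Theorem 1.4.* With one sink, both algorithms pivot only on darts pointing toward $t$. There are $2m$ darts, so Lemma 4.1 gives at most $4mD$ pivots.

Each augmentation is followed in Step 3 by a pivot or by a closed cut that separates $s$ from $t$. No later augmenting path meets the source side of such a cut, so the second outcome occurs at most once per source. This gives at most $4mD+k$ augmentations.

Now let there be $h$ terminals, and let $t$ be one of the sinks. Consider the following system in variables $w_v$, one per terminal:

$$\sum_v w_v=0,\qquad w(X)\ge1\quad\text{for every set }X\text{ of terminals with }b(X)>0.$$

A multiple of $b$ is a solution. All coefficients and right-hand sides are $0$ or $1$, so Cramer's rule gives a solution with $|w_v|\le h!$ for all $v$.

The vector $\mathbf g=\sum_v w_v\gamma_v$ has net outflows $w$, and $|\langle T^*[p],\mathbf g\rangle|\le h\cdot h!\cdot D$ for every face $p$. A pivot on $d$ raises this product by $w(X_d)\ge1$ for $p=\mathit{right}(d)$, and lowers it for no face. There are at most $m$ finite faces, and the bound follows. □

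## 5 The rotor

In this section we construct three networks and determine all their leftmost flows.

### 5.1 Construction

Let $N\ge2$, let $0=c_0<c_1<\dots<c_N$, and let $U=2c_N$. The *rotor* has vertices $x_0,\dots,x_N$ and $x_{N+1}=t$, and the following arcs:

- *short arcs* $r_i=x_ix_{i+1}$ of capacity $c_i$, for $1\le i\le N$;
- *long arcs* $\ell_i=x_ix_{i+2}$ of capacity $U$, for $0\le i\le N-2$.

We also draw a placeholder $r_0=x_0x_1$, to be replaced later.

The embedding makes the triangles $\Delta_i=r_i\,r_{i+1}\,rev(\ell_i)$ clockwise and nested. First draw $\Delta_0$ clockwise, and call its interior $F_0$. Suppose the drawing so far is bounded by $\Delta_{i-1}$, where $1\le i\le N-2$. Place $x_{i+2}$ outside it and join it to $x_i$ and $x_{i+1}$, so that $r_i$ stays on the infinite face and $x_{i-1}$ does not. The new boundary is $\Delta_i$. It is clockwise because the infinite face is still to the left of $r_i$. Call the new finite face $F_i$.

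Finally, place $t$ outside, and write $F_{N-1}=F_N=f_\infty$. For $0\le i\le N-2$ we have, in the dual,

$$rev(\ell_i)\text{ leads from }F_{i+1}\text{ to }F_i,\qquad r_{i+1}\text{ leads from }F_{i+2}\text{ to }F_i. \tag{2}$$

The placeholder $r_0$ has $F_1$ on its left and $F_0$ on its right.

**Bundles.** A *bundle of width $L$* from $u$ to $v$ consists of the following parallel arcs, listed from left to right as seen from $u$:

- a *back arc* $vu$ of capacity $U$;
- $L$ *unit arcs* $uv$ of capacity $1$;
- one arc $uv$ of capacity $U$.

The arcs directed from $u$ to $v$ are *forward arcs*. For $|y|\le U$, the *standard flow of value $y$* in a bundle is defined as follows. If $y<0$, the back arc carries $-y$ and the other arcs are empty. If $y\ge0$, the back arc is empty and the forward arcs are filled from left to right with a total of $y$.

**The networks.** In each network, we call the part that replaces $r_0$ the *center*.

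- **Network A.** Take $c_j=2jL$, and replace $r_0$ by a bundle of width $L$. Add a source $s_0$ in $F_1$ with an arc $s_0x_0$, and a source $s_1$ in $F_0$ with an arc $s_1x_1$. Both arcs have capacity $U$.
- **Network B.** Take the rotor and the bundle of A. For an integer $q\ge1$, add $2qN$ sources. Each source $s$ has arcs $sx_0$ and $sx_1$ of capacity $a=L/(2q)$. Draw the paths $x_0\,s\,x_1$ side by side, immediately to the left of the bundle. The name $F_1$ goes to the face to the left of them all.
- **Network C.** Take $c_j=3^j$ for $j\ge1$, and replace $r_0$ by $L$ bundles of width $0$ in series. Add two sources as in A.

To make the graphs simple, subdivide every bundle arc. This does not affect flows or faces. We continue to treat a subdivided arc as one arc, and say it is *in $T$* if both halves are. The rotor with $r_0$ is a subgraph of the square of a path, and the additions are series-parallel or pendant. Hence the networks have treewidth two.

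### 5.2 The leftmost flows

For $1\le j\le N$, let $Q_j$ be the path that starts at $x_{j\bmod2}$, follows long arcs to $x_j$, and then follows short arcs to $t$. We call the range of flow values $[c_{j-1},c_j]$ *phase $j$*. For $0\le\Lambda\le c_N$, let $\Lambda_j$ be the length of $[0,\Lambda]\cap[c_{j-1},c_j]$, and let

$$E(\Lambda)=\sum_{j\text{ even}}\Lambda_j.$$

An assignment of amounts $\lambda_s\ge0$ to the sources is *admissible* if its total $\Lambda$ is at most $c_N$ and, in Network B, each $\lambda_s$ is at most $2a$. The capacities force the amounts in every execution to be admissible.

**Theorem 5.1 (Rotor Theorem).** *In each of the three networks, every admissible assignment has a unique leftmost flow, which is as follows.*

1. *The short and long arcs carry $\sum_j\Lambda_jQ_j$.*
2. *In A and C, the arc leaving $s$ carries $\lambda_s$. In B, the arc $sx_1$ carries $\min(\lambda_s,a)$ and the arc $sx_0$ carries the rest of $\lambda_s$.*
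3. *Let $\mu_0$ and $\mu_1$ be the total flows on the source arcs into $x_0$ and $x_1$. Each bundle carries the standard flow of value*
$$y=\mu_0-E(\Lambda). \tag{3}$$

*Proof.* We first check that this is a flow. The path $Q_j$ contains $r_i$ exactly when $j\le i$, so $r_i$ carries $\min(\Lambda,c_i)$. The flows on the long arcs, and $|y|$, are at most $\Lambda<U$. The paths $Q_j$ draw $E(\Lambda)=\mu_0-y$ from $x_0$, and $\Lambda-E(\Lambda)=\mu_1+y$ from $x_1$. So capacities are respected and flow is conserved.

By Lemmas 3.1 and 3.2, it remains to show that every face is reached.

*Faces of the rotor.* We use downward induction on $i$, starting from $F_N=F_{N-1}=f_\infty$. If $\ell_i$ is empty, then $rev(\ell_i)$ is non-residual, and (2) shows that $F_i$ is reached from $F_{i+1}$. Otherwise $\Lambda_j>0$ for some $j\ge i+2$, so $\Lambda>c_{i+1}$. Then $r_{i+1}$ is full, and $F_i$ is reached from $F_{i+2}$.

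*Faces beside the sources of B.* For each source $s$, either $sx_0$ is empty or $sx_1$ is full. So one dart of the path $x_0\,s\,x_1$ is non-residual. Starting in $F_1$, we can cross all these paths from left to right, arriving at the face to the left of the bundle.

*Faces inside a bundle.* The faces on both sides of the bundle are now reached. Direct all its edges from $u$ to $v$. In a standard flow, one of these darts has the following property: every dart to its left is non-residual, and so is the reverse of every dart to its right. Hence each inner face is reached from one side or the other. □

**Corollary 5.2.** *A source is live if its amount can be increased admissibly. The maximum flow value is $c_N$, and every execution passes through a flow of value $c_j$ for each $j$.*

*Proof.* The difference of the flows before and after the increase is an $s$-to-$t$ flow that is positive only on residual darts. It therefore contains a residual $s$-to-$t$ path.

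The total $c_N$ is admissible in all three networks; in B it equals $2qN\cdot2a$. It is also the capacity of the only arc into $t$.

Suppose one augmentation raised the value from $\Lambda<c_j$ to $\Lambda'>c_j$. The flow on $r_j$ would change by $c_j-\Lambda$. But an augmentation along a simple path changes each arc by $0$ or $\pm(\Lambda'-\Lambda)$, a contradiction. □

In phase $j$ of Network A or C, call $s_{j\bmod2}$ the *near* source and the other the *far* source.

**Corollary 5.3.** *In A or C, let $c_{j-1}\le\Lambda<c_j$. The leftmost residual path from the near source is its source arc followed by $Q_j$. The leftmost residual path from the far source takes its source arc, crosses the center, and then follows $Q_j$.*

*Proof.* Every face is reached, so the flow has a basis. Both sources are live. For either source $s$, Step 1 and Lemma 4.2 give a basis in which $T[s]$ is the leftmost residual path. Adding a small multiple of this path preserves the basis, and hence leftmostness. The path can now be read off from the difference of two flows described in Theorem 5.1. □

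## 6 Lower bounds

In Networks A and B, let $z$ be the total flow on the unit arcs. By Theorem 5.1, $z$ is the point of $[0,L]$ nearest to $y$.

**Lemma 6.1.** *An augmentation changes $z$ by at most one.*

*Proof.* Every unit arc joins $x_0$ and $x_1$, so a simple path uses at most one of them. The flow on that arc stays in $[0,1]$. □

**Lemma 6.2 (Balance Lemma).** *An execution on A or B in which $|\mu_0-\mu_1|\le L/2$ throughout makes at least $NL/2$ augmentations.*

*Proof.* By Corollary 5.2, the execution contains a flow of value $c_j=2jL$ for each $0\le j\le N$. For this flow, $E(\Lambda)=2L\lfloor j/2\rfloor$ and $\mu_0=jL+(\mu_0-\mu_1)/2$. So (3) gives

$$y=L\cdot(j\bmod2)+\frac{\mu_0-\mu_1}{2}. \tag{4}$$

Hence $z\ge3L/4$ when $j$ is odd, and $z\le L/4$ when $j$ is even. By Lemma 6.1, each of the $N$ phases takes at least $L/2$ augmentations. □

### 6.1 Two sources

*Proof of Theorem 1.1.* Use Network A with $L=n$. Its capacities are integers of size at most $4Nn$. Each $x_i$ is within distance $N$ of $t$, and every other vertex is adjacent to $x_0$ or $x_1$.

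*Part 1.* We claim that the rule always chooses the far source. The two candidate paths are given by Corollary 5.3.

In an odd phase, the far path crosses the bundle from $x_0$ to $x_1$ and leaves along $r_1$ or $\ell_1$. In both cases, the corner of $F_0$ at $x_1$ is on its right. The near path starts at $s_1$, which lies in $F_0$, so it enters the far path from the right.

In an even phase, the far path crosses from $x_1$ to $x_0$ and leaves along $\ell_0$. By (2), $F_1$ is on its right. The near path starts at $s_0$, which lies in $F_1$, so it again enters from the right. This proves the claim.

By (3), $y$ therefore rises from $0$ to $2L$ in each odd phase and returns to $0$ in each even phase. So $z$ changes by $L$ in every phase, and Lemma 6.1 gives at least $NL$ augmentations.

*Part 2.* With equal rates, $\mu_0=\mu_1$. By (3) and (4), $y$ moves continuously between $0$ and $L$ in every phase. When $y=i-\frac12$, both darts of the $i$-th unit arc are residual, so that arc is in $T$. A tree contains at most one of these parallel arcs. Hence $T$ takes at least $L$ different values in the interior of each phase, which requires $L-1$ pivots.

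*Part 3.* This is Lemma 6.2. □

In Parts 1 and 2, every unit arc is filled in each odd phase and emptied in each even phase. So with two sources, the flow on one arc can change direction $\Omega(n)$ times, where the Unusability Theorem allows one change.

Placing $s_0$ in $F_0$ and $s_1$ in $F_1$ exchanges left and right in the proof of Part 1. The same bound therefore holds, on that network, for the rule that chooses the rightmost source.

### 6.2 Every order

*Proof of Theorem 1.2.* Use Network B with $L=n$ and $N=\lfloor k/(2q)\rfloor\ge2$. It has at most $k$ sources.

By Theorem 5.1, a source $s$ contributes

$$\min(\lambda_s,a)-\max(\lambda_s-a,0)$$

to $\mu_1-\mu_0$. This quantity lies in $[0,a]$, and it is zero when $\lambda_s$ is $0$ or $2a$. By Corollary 5.2, every source with $0<\lambda_s<2a$ is open. Therefore

$$0\le\mu_1-\mu_0\le qa=L/2$$

throughout the execution. Lemma 6.2 gives at least $NL/2\ge kn/(8q)$ augmentations. Multiplying all capacities by $2q$ makes them integers of size at most $4kn$. □

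### 6.3 A random source

*Proof of Theorem 1.3.* Use Network C with $N=L=n$. Call phase $j$ *successful* if it ends with $y>0$ when $j$ is odd, or with $y<0$ when $j$ is even. We claim that, whatever happened earlier, each phase is successful with probability at least $1/4$.

At the start of phase $j$ we have $|y|\le c_{j-1}<c_j-c_{j-1}$. Suppose $j$ is odd, so that augmenting from the far source increases $y$.

- If $y\ge0$, the far path crosses the center on forward arcs, and $r_j$ is a bottleneck. One augmentation from the far source completes the phase with $y>0$.
- If $y<0$, the far path crosses on the reverses of the back arcs, whose residual capacity is $|y|$. One augmentation from the far source brings $y$ to zero without completing the phase. A second one completes it with $y>0$.

Even phases are symmetric. Both sources are live until the end, so the claim follows.

For each $j<N$, phases $j$ and $j+1$ are thus both successful with probability at least $1/16$. When $y>0$, all $L$ forward arcs are in $T$, since both of their darts are residual. When $y<0$, all back arcs are in $T$, so no forward arc is. A pivot exchanges one edge of $T$, so at least $L$ pivots occur between the ends of two consecutive successful phases. The expected total is at least $(N-1)L/16$. □

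### 6.4 Other infinite faces

The infinite face is the algorithm's to choose, but no fixed choice avoids Theorem 1.2.

**Corollary 6.3.** *For $8\le8q\le k\le n$ there is a planar network with $O(n)$ arcs, at most $k$ sources and one sink, with the following property. Whichever face is designated as infinite, every execution with at most $q$ open sources at a time makes $\Omega(kn/q)$ augmentations.*

*Proof.* Draw two copies of the network of Theorem 1.2 side by side, each with at most $\lfloor k/2\rfloor$ sources, and identify their sinks. Any face of the result lies within the original infinite face of at least one copy. The cycles of that copy keep their orientations.

A simple path from a source to $t$ stays within one copy. So the augmentations in that copy form an execution to which Theorem 1.2 applies. □

## 7 Closing Remarks

We have not proved a superlinear lower bound for *all* schedules of the sources. Network A is solved in $O(n)$ augmentations by finishing one source first. Theorem 1.2 gives nothing superlinear when a constant fraction of the sources may be open together.

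The two constructions do constrain any linear schedule from opposite sides. On Network B it must have $\Omega(k/N)$ sources open at some moment, once $N$ is a large enough constant. On Network A it must avoid advancing its two sources evenly. Does every planar network with one sink admit a schedule with $O(n)$, or even $n\log^{O(1)}n$, leftmost augmentations?

## References

[1] G. Borradaile and A. Harutyunyan. Boundary-to-boundary flows in planar graphs. arXiv:1306.5391, 2013.

[2] G. Borradaile and P. Klein. An $O(n\log n)$ algorithm for maximum $st$-flow in a directed planar graph. *Journal of the ACM*, 56(2), 2009.

[3] G. Borradaile, P. Klein, S. Mozes, Y. Nussbaum, and C. Wulff-Nilsen. Multiple-source multiple-sink maximum flow in directed planar graphs in near-linear time. In *Proceedings of the 52nd Annual Symposium on Foundations of Computer Science*, pages 170–179, 2011.

[4] J. Erickson. Maximum flows and parametric shortest paths in planar graphs. In *Proceedings of the 21st Annual ACM-SIAM Symposium on Discrete Algorithms*, pages 794–804, 2010.

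[5] K. Gajjar and J. Radhakrishnan. Parametric shortest paths in planar graphs. In *Proceedings of the 60th Annual Symposium on Foundations of Computer Science*, 2019.

[6] R. Hassin. Maximum flow in $(s,t)$ planar networks. *Information Processing Letters*, 13:107, 1981.

[7] S. Khuller, J. Naor, and P. Klein. The lattice structure of flow in planar graphs. *SIAM Journal on Discrete Mathematics*, 6(3):477–490, 1993.

[8] P. Klein and S. Mozes. Multiple-source single-sink maximum flow in directed planar graphs in $O(\text{diameter}\cdot n\log n)$ time. arXiv:1104.4728, 2011.

[9] G. L. Miller and J. Naor. Flow in planar graphs with multiple sources and sinks. *SIAM Journal on Computing*, 24(5):1002–1017, 1995.

[10] N. Zadeh. Theoretical efficiency of the Edmonds–Karp algorithm for computing maximal flows. *Journal of the ACM*, 19(1):184–192, 1972.
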